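\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of the Logarithmic Regret Bounds\\
for SC-Adagrad and SC-RMSProp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SC-Adagrad and SC-RMSProp are adaptive gradient methods for strongly convex
losses. Mukkamala and Hein proved logarithmic regret bounds for both, allowing
any non-increasing damping in each coordinate. We derive both bounds from one
tangent inequality for a potential which is convex in the preconditioner. The
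coefficient of the damping term in their bounds is the gradient of this
potential. For SC-Adagrad we obtain their theorem exactly. For SC-RMSProp the
same lines give a stronger theorem, with one term fewer, a weaker stepsize
condition and no upper bound on the damping. We also give a short proof of their
$\sqrt{T}$ bound for RMSProp, with a smaller constant.
\end{abstract}

\section{Introduction}

Adaptive gradient methods such as Adagrad \cite{DHS,MS} and RMSProp \cite{HSS}
scale each coordinate of the step using the gradients seen so far. For convex
losses Adagrad has regret $O(\sqrt T)$, whereas for strongly convex losses
gradient descent attains $O(\log T)$ \cite{HAK}. Mukkamala and Hein \cite{MH}
showed that Adagrad and RMSProp attain the logarithmic rate as well, once the
square root is removed from the preconditioner. Their analysis sums the distance
terms by parts and bounds the gradient terms by log-determinants. A decaying
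damping factor leaves a correction in each of the two sums, and these corrections
are then merged. For SC-RMSProp the computation is done again, with two further
lemmas for the interaction between the damping and the moving average.

We simplify this analysis in two ways. First, we put the distance and the
logarithm into one potential and apply convexity in the preconditioner. The two
sums and their corrections then never arise, and the whole bound is one
telescoping sum (Lemma~\ref{lem:main}). Second, we use that the rescaled moving
average $tv_t$ of RMSProp grows in each round by a convex combination of $g_t^2$
and $v_{t-1}$ (Lemma~\ref{lem:avg}). Consequently SC-RMSProp needs no regret
analysis of its own. Theorems~\ref{thm:scada}, \ref{thm:rms} and \ref{thm:scrms}
below imply the theorems with the same numbers in \cite{MH}. The proofs do not
rely on any result of the cited papers.

\section{Problem Statement}

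This section fixes the setting and records the standard inequality for one
gradient step.

\subsection{Notation}

Let $[T]=\{1,\dots,T\}$. Products, quotients, powers, minima and inequalities of
vectors in $\R^d$ are understood coordinate-wise. We identify a diagonal matrix
with its diagonal. For a vector $a>0$ and a closed convex set $C\subset\R^d$, put
\[
\norm{x}_a^2=\inner{a,x^2},\qquad P_C^a(z)=\argmin_{y\in C}\norm{y-z}_a^2 .
\]
Multiplying $a$ by a positive scalar does not change $P_C^a$.

\subsection{Online Convex Optimization}

In round $t$ the learner plays $\theta_t\in C$, incurs the convex loss
$f_t(\theta_t)$ and observes $g_t\in\partial f_t(\theta_t)$. Let $\theta^*$
minimize $\sum_{t=1}^T f_t$ over $C$, and write
\[
x_t=\theta_t-\theta^*,\qquad r_t=f_t(\theta_t)-f_t(\theta^*),\qquad
R(T)=\sum_{t=1}^T r_t .
\]
Following \cite{MH}, we call $f$ \emph{$\mu$-strongly convex}, for a vector
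$\mu>0$, if
\[
f(y)\ge f(\theta)+\inner{g,y-\theta}+\inner{\mu,(y-\theta)^2}
\qquad\text{for all } \theta,y\in C,\ g\in\partial f(\theta).
\]
A convex function satisfies this with $\mu=0$, and $\zeta$-strong convexity for a
scalar $\zeta$ is the case $\mu_1=\dots=\mu_d=\zeta$. Of the assumptions in
\cite{MH} we need only the following parts.
\begin{itemize}
\item \textbf{A1:} $\norm{g_t}_\infty\le G_\infty$ for all $t$.
\item \textbf{A2:} $\norm{x_t}_\infty\le D_\infty$ for all $t$.
\end{itemize}

Every method in this paper can be written, with a constant $\alpha>0$ and vectors
$a_t>0$, as
\begin{equation}\label{eq:update}
\theta_{t+1}=P_C^{a_t}\big(\theta_t-\alpha g_t/a_t\big).
\end{equation}
The usual estimate for such a step \cite{Zin,HAK} reads as follows.

\begin{lemma}\label{lem:step}
If $f_t$ is $\mu$-strongly convex, or convex with $\mu=0$, then
\eqref{eq:update} implies
\begin{equation}\label{eq:step}
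2r_t\le\frac1\alpha\inner{a_t,\,x_t^2-x_{t+1}^2}
+\alpha\inner{g_t^2,1/a_t}-2\inner{\mu,x_t^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\theta_t-\alpha g_t/a_t$. Optimality of the projection gives
$\inner{a_t(z-\theta_{t+1}),\theta_{t+1}-\theta^*}\ge0$, and so
\[
\norm{x_{t+1}}_{a_t}^2\le\norm{z-\theta^*}_{a_t}^2
=\norm{x_t}_{a_t}^2-2\alpha\inner{g_t,x_t}+\alpha^2\inner{g_t^2,1/a_t}.
\]
Now use $\inner{g_t,x_t}\ge r_t+\inner{\mu,x_t^2}$ and divide by $\alpha$.
\end{proof}

\section{Strongly Convex Adagrad (SC-Adagrad)}

SC-Adagrad (Algorithm~\ref{alg:scada}) takes for $a_t$ the sum $s_t$ of the
squared gradients plus a damping vector $\delta_t$. The damping may depend on the
observed gradients. Since it can decay, $a_t$ need not be monotone in $t$. We
write $\norm{g_{1:t,i}}^2=\sum_{j=1}^t g_{j,i}^2$.

\begin{algorithm}[ht]
\caption{SC-Adagrad \cite{MH}}\label{alg:scada}
\begin{algorithmic}
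\STATE \textbf{Input:} $\theta_1\in C$, $\alpha>0$, $\delta_0>0$, $s_0=0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe $g_t$, set $s_t=s_{t-1}+g_t^2$ and pick $0<\delta_t\le\delta_{t-1}$
\STATE Perform the step \eqref{eq:update} with $a_t=s_t+\delta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Note:} As \cite{MH} points out, the case of constant damping goes
back to the 2010 version of \cite{DHS}. Gupta, Koren and Singer \cite{GKS} treat
that case as a diagonal Online Newton Step, using a log-determinant potential on
preconditioners and the be-the-leader lemma. Both summands of the potential below
come from the analysis of the Online Newton Step by Hazan, Agarwal and Kale
\cite{HAK}, and they are telescoped together, for increasing preconditioners, in
\cite{ONS26}. The presentation by a potential follows Bansal and Gupta \cite{BG}.
For SC-Adagrad with constant damping our proof is a rearrangement of this classical
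argument. What we add is that one tangent inequality for the sum also handles the
decaying damping and the moving average, which account for the additional work
in \cite{MH}.

\subsection{Analysis}

The proof uses only an upper and a lower bound on the increments of $s_t$. We
state it in this form so that it also applies to SC-RMSProp.

\begin{lemma}\label{lem:main}
Let \textbf{A2} hold and let all $f_t$ be $\mu$-strongly convex. Run
\eqref{eq:update} with $a_t=s_t+\delta_t$, where $s_0=0$,
$\delta_0\ge\delta_1\ge\dots\ge\delta_T>0$ and, for some $\gamma>0$,
\begin{equation}\label{eq:incr}
\gamma g_t^2\le s_t-s_{t-1}\le2\alpha\mu\qquad\text{for all }t\in[T].
\end{equation}
Put $w_t=\dfrac{x_t^2}{\alpha}-\dfrac{\alpha}{\gamma a_t}$ and
$m=\min_{t\in[T]}w_t$. Then
\[
R(T)\le\frac12\sum_{i=1}^d\Big[\frac{D_\infty^2\delta_{0,i}}{\alpha}
+\frac\alpha\gamma\log\frac{a_{T,i}}{\delta_{0,i}}
+m_i\,(\delta_{T,i}-\delta_{0,i})\Big].
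\]
\end{lemma}

\begin{proof}
The potential
\[
\Phi(x,a)=\sum_{i=1}^d\Big(\frac{a_ix_i^2}{\alpha}-\frac\alpha\gamma\log a_i\Big)
\]
is convex in $a>0$, and $\nabla_a\Phi(x_t,a_t)=w_t$. Thus we have the tangent
inequality $\Phi(x_t,a_t)\le\Phi(x_t,a_{t-1})+\inner{w_t,a_t-a_{t-1}}$. Inserting
\eqref{eq:incr} into \eqref{eq:step} and then applying this inequality gives
\begin{align*}
2r_t&\le\Phi(x_t,a_t)-\Phi(x_{t+1},a_t)-\inner{w_t,s_t-s_{t-1}}\\
&\le\Phi(x_t,a_{t-1})-\Phi(x_{t+1},a_t)+\inner{w_t,\delta_t-\delta_{t-1}}.
\end{align*}
Since $\delta_t-\delta_{t-1}\le0$, we may replace $w_t$ by $m$ in the last term.
The sum over $t$ then telescopes to
\[
2R(T)\le\Phi(x_1,\delta_0)-\Phi(x_{T+1},a_T)+\inner{m,\delta_T-\delta_0}.
\]
The claim follows from $x_{1,i}^2\le D_\infty^2$ and $x_{T+1,i}^2\ge0$.
\end{proof}

\begin{theorem}[Theorem 3.1 of \cite{MH}]\label{thm:scada}
Let \textbf{A1} and \textbf{A2} hold, let all $f_t$ be $\mu$-strongly convex, and
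let $\alpha\ge G_\infty^2/(2\min_i\mu_i)$. For every $T\ge1$, SC-Adagrad satisfies
\begin{align*}
R(T)\le{}&\frac{D_\infty^2}{2\alpha}\sum_{i=1}^d\delta_{1,i}
+\frac\alpha2\sum_{i=1}^d\log\frac{\norm{g_{1:T,i}}^2+\delta_{T,i}}{\delta_{1,i}}\\
&+\frac12\sum_{i=1}^d(\delta_{T,i}-\delta_{1,i})\,
\min_{t\in[T]}\Big(\frac{(\theta_{t,i}-\theta_i^*)^2}{\alpha}
-\frac{\alpha}{\norm{g_{1:t,i}}^2+\delta_{t,i}}\Big).
\end{align*}
In particular, if $\delta_{t,i}=\delta$ for all $t$ and $i$, then
\[
R(T)\le\frac{D_\infty^2d\delta}{2\alpha}
+\frac\alpha2\sum_{i=1}^d\log\frac{\norm{g_{1:T,i}}^2+\delta}{\delta}.
\]
For $\zeta$-strongly convex losses the stepsize condition reads
$\alpha\ge G_\infty^2/(2\zeta)$.
\end{theorem}

\begin{proof}
We have $s_t-s_{t-1}=g_t^2\le2\alpha\mu$, so \eqref{eq:incr} holds with
$\gamma=1$. The vector $\delta_0$ enters no update, so we may apply
Lemma~\ref{lem:main} with $\delta_0=\delta_1$.
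\end{proof}

For the exponential damping proposed in \cite{MH} the bound becomes explicit.

\begin{corollary}\label{cor:exp}
In Lemma~\ref{lem:main} let $\delta_t=\xi_2e^{-\xi_1s_t}$ for $t\ge0$, with
$\xi_1,\xi_2>0$. Put $\kappa=1$ if $\xi_1\xi_2\le1$, and
$\kappa=\xi_1\xi_2/(1+\log(\xi_1\xi_2))$ otherwise. Then
\[
R(T)\le\frac{dD_\infty^2\xi_2}{2\alpha}+\frac{\alpha}{2\gamma}\sum_{i=1}^d
\Big[\log\Big(\frac{s_{T,i}}{\xi_2}+e^{-\xi_1s_{T,i}}\Big)
+\kappa\big(1-e^{-\xi_1s_{T,i}}\big)\Big].
\]
\end{corollary}

\begin{proof}
The damping is non-increasing by \eqref{eq:incr}, and $\delta_{0,i}=\xi_2$. On
$s\ge0$ the function $s+\xi_2e^{-\xi_1s}$ is smallest at
$s=\max\{0,\log(\xi_1\xi_2)/\xi_1\}$, where it equals $\xi_2/\kappa$. Hence
$m_i\ge-\alpha\kappa/(\gamma\xi_2)$, which we insert into Lemma~\ref{lem:main}.
\end{proof}

Since $s_T\le2\alpha\mu T$, this bound is $O(d\log T)$. It takes the place of
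Corollary~3.1 of \cite{MH}, whose printed form we do not claim. There the term
arising from $-\log\delta_{1,i}$ is counted once rather than once per coordinate,
and the second expression for $\kappa$ is used for all parameters, although it is
negative when $\xi_1\xi_2<1/e$.

\section{RMSProp and SC-RMSProp}

Both methods replace the sum of squared gradients by a moving average. As in
\cite{MH}, we fix $0<\gamma\le1$ and let
\begin{equation}\label{eq:avg}
v_0=0,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,\qquad
1-\frac1t\le\beta_t\le1-\frac\gamma t .
\end{equation}
The next lemma is all that we need to know about this recursion.

\begin{lemma}\label{lem:avg}
Under \textbf{A1} and \eqref{eq:avg}, the vectors $s_t=tv_t$ satisfy
$\gamma g_t^2\le s_t-s_{t-1}\le G_\infty^2$ for all $t\ge1$.
\end{lemma}

\begin{proof}
With $c_t=t(1-\beta_t)\in[\gamma,1]$ we have
\begin{equation}\label{eq:comb}
s_t-s_{t-1}=c_t\,g_t^2+(1-c_t)\,v_{t-1}.
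\end{equation}
The entries of $g_t^2$ lie in $[0,G_\infty^2]$. So do those of $v_{t-1}$, which is
a convex combination of $0,g_1^2,\dots,g_{t-1}^2$. Both bounds follow.
\end{proof}

The expansion \eqref{eq:comb} occurs in the proof of Theorem~4.2 of \cite{MH}.
There its coefficients are bounded separately, by $1$ and $1-\gamma$, which
produces the factor $2-\gamma$ in the stepsize condition. The summed lower bound
$tv_t\ge\gamma\sum_{j\le t}g_j^2$ appears in \cite{SAdam}.

RMSProp uses the stepsize $\alpha/\sqrt t$ and the preconditioner
$\sqrt{v_t}+\epsilon_t$ with $\epsilon_t>0$, and it projects in the corresponding
norm. This is the update \eqref{eq:update} with
$a_t=\sqrt{s_t}+\sqrt t\,\epsilon_t$.

\begin{theorem}\label{thm:rms}
Let \textbf{A1}, \textbf{A2} and \eqref{eq:avg} hold, let all $f_t$ be convex, and
let $\sqrt t\,\epsilon_t$ be non-decreasing. For every $\alpha>0$ and $T\ge1$,
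RMSProp satisfies
\[
R(T)\le\Big(\frac{D_\infty^2}{2\alpha}+\frac\alpha\gamma\Big)
\sum_{i=1}^d\Big(\sqrt{Tv_{T,i}}+\sqrt T\,\epsilon_T\Big).
\]
\end{theorem}

\begin{proof}
Put $a_0=0$. Lemma~\ref{lem:avg} gives
$a_t-a_{t-1}\ge\sqrt{s_t}-\sqrt{s_{t-1}}\ge0$ and
\[
\gamma g_t^2\le\big(\sqrt{s_t}+\sqrt{s_{t-1}}\big)\big(\sqrt{s_t}-\sqrt{s_{t-1}}\big)
\le2a_t(a_t-a_{t-1}).
\]
By \textbf{A2} and \eqref{eq:step} with $\mu=0$, it follows that
\[
2r_t\le\frac{\inner{a_{t-1},x_t^2}-\inner{a_t,x_{t+1}^2}}{\alpha}
+\Big(\frac{D_\infty^2}{\alpha}+\frac{2\alpha}{\gamma}\Big)
\sum_{i=1}^d(a_{t,i}-a_{t-1,i}).
\]
Both terms telescope, and the sum of the first is not positive.
\end{proof}

Theorem~4.1 of \cite{MH} is the same statement with $\alpha(2-\gamma)/\gamma$ in
place of $\alpha/\gamma$.

\subsection{SC-RMSProp}

SC-RMSProp uses the stepsize $\alpha/t$ and the preconditioner $v_t+\delta_t/t$,
where $\delta_1\ge\delta_2\ge\dots>0$. This is the update \eqref{eq:update} with
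$a_t=tv_t+\delta_t$, and Algorithm~\ref{alg:scrms} states it in that form.

\begin{algorithm}[ht]
\caption{SC-RMSProp \cite{MH}}\label{alg:scrms}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta_1\in C$, $\alpha>0$, $\delta_0>0$, $v_0=0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe $g_t$, compute $v_t$ by \eqref{eq:avg} and pick
$0<\delta_t\le\delta_{t-1}$
\STATE Perform the step \eqref{eq:update} with $a_t=tv_t+\delta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scrms}
Let \textbf{A1}, \textbf{A2} and \eqref{eq:avg} hold, let all $f_t$ be
$\mu$-strongly convex, and let $\alpha\ge G_\infty^2/(2\min_i\mu_i)$. For every
$T\ge1$, SC-RMSProp satisfies
\begin{align*}
R(T)\le{}&\frac{D_\infty^2}{2\alpha}\sum_{i=1}^d\delta_{1,i}
+\frac{\alpha}{2\gamma}\sum_{i=1}^d\log\frac{Tv_{T,i}+\delta_{T,i}}{\delta_{1,i}}\\
&+\frac12\sum_{i=1}^d(\delta_{T,i}-\delta_{1,i})\,
\min_{t\in[T]}\Big(\frac{(\theta_{t,i}-\theta_i^*)^2}{\alpha}
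-\frac{\alpha}{\gamma(tv_{t,i}+\delta_{t,i})}\Big).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:avg} and the choice of $\alpha$, the vectors $s_t=tv_t$ satisfy
\eqref{eq:incr}. Apply Lemma~\ref{lem:main} with $\delta_0=\delta_1$.
\end{proof}

Theorem~4.2 of \cite{MH} assumes in addition that $\delta_{t,i}\le1$ and
$\alpha\ge(2-\gamma)G_\infty^2/(2\min_i\mu_i)$. Its bound is the one above plus the
non-negative term
\begin{equation}\label{eq:extra}
\frac{\alpha}{2\gamma}\sum_{i=1}^d
\frac{(1-\gamma)(1+\log T)}{\min_{t\in[T]}(tv_{t,i}+\delta_{t,i})}.
\end{equation}
It therefore follows from Theorem~\ref{thm:scrms}. The term \eqref{eq:extra} and
the condition $\delta_{t,i}\le1$ arise there from solving \eqref{eq:avg} for
$g_t^2$ in terms of the damped preconditioners, which multiplies the previous
damping by $\beta_t$. Condition \eqref{eq:incr} does not involve the damping, so no
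such cross term appears here. Corollary~\ref{cor:exp} also applies to SC-RMSProp,
with $s_t=tv_t$.

\medskip
\noindent\textbf{Note:} Wang, Lu, Tu and Zhang \cite{SAdam} gave a second analysis
of SC-RMSProp, as a special case of their momentum method SAdam; see also
\cite{AMMC}. That a term like \eqref{eq:extra} can be avoided is their observation.
For constant damping, and with the factor $2-\gamma$ in the stepsize condition,
they prove
\[
R(T)\le\frac{dD_\infty^2\delta}{2\alpha}
+\frac\alpha\gamma\sum_{i=1}^d\log\Big(1+\frac{\gamma\norm{g_{1:T,i}}^2}{\delta}\Big),
\]
and they treat varying damping in an appendix. The displayed bound has twice the
coefficient of Theorem~\ref{thm:scrms} in front of the logarithm, but the argument
of the logarithm can be smaller. In general neither bound implies the other.

\section{Conclusion}

The logarithmic regret bounds of Mukkamala and Hein follow from the inequality for
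one projected step, one tangent inequality and, for SC-RMSProp, the identity
\eqref{eq:comb}. This replaces their Lemmas 3.1, 3.2, 4.2 and 4.3 and their two
separate regret computations. The proof sees the weighting scheme only through
\eqref{eq:incr}, so the same bound holds for any other way of accumulating squared
gradients which satisfies these two inequalities.

\end{document}
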